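\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\nvec}[1]{\mathbf{n}(#1)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\mathcal{D}}
\newcommand{\vl}{\underline{v}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Turn-limited Unicycles can Circumnavigate Safely Exactly When Collisions are Avoidable with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the initial states from which $n$ cooperating unicycles can circumnavigate a stationary target without any collision. The agents are disks in an obstacle-free plane, each with its own constant speed and symmetric turn-rate limit. We prove that a collision-free circular formation compatible with these limits can be reached if and only if the agents can avoid one another forever with some positive margin. The key step is a finite-horizon theorem. If the agents can stay a distance $D$ apart for a time of order $n^3\eps^{-5}$, then they can move onto widely separated loiter circles while staying $(1-\eps)D$ apart, under the same turn-rate limits. This time depends on $D$, the speeds and the turning radii, but not on the initial state. The theorem also gives the limiting best clearance of long transfers between any two states. With exact angular measurements, memory, a common clock and a connected sensing graph of sufficiently large range, any prescribed margin can be handled by a distributed protocol in which only one agent knows the target. Finally, a promise version of the solvability question, with polynomially bounded parameters, is NP-complete.
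\end{abstract}

\section{Introduction}
\label{sec:intro}
Circumnavigation asks a group of vehicles to orbit a target, and is a basic task in surveillance, escort and monitoring. It is often assigned to fixed-wing aircraft, which cannot stop and cannot turn arbitrarily fast. For such vehicles, some collision-free states are already doomed. From other states, collisions can be avoided only by a tightly coordinated motion, and it is not clear that the group can ever leave this motion to carry out its task.

Much of the literature treats the agents as points. Circular formations have been stabilised under limited communication~\cite{sepulchre} and for nonidentical constant speeds~\cite{seyboth,sun}. Collision avoidance has been added through an overtaking rule with a barrier function~\cite{bautista}, and through barrier functions that also command the acceleration~\cite{hocbf}. Our starting point is the work of Singh, Tripathy and Jain~\cite{source}, who consider disks with different constant speeds when only a few leaders know the target. Their followers apply a memoryless law based on three angles measured to the nearest neighbour. They prove convergence for a follower whose neighbour has converged, and local convergence for the whole group. Separation is guaranteed, under sufficient conditions, between leaders and between a follower and its own neighbour. The other pairs are not covered, and no turn-rate limit is prescribed.

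A second line of work enforces turn-rate limits and separates all pairs by keeping a backup manoeuvre available. The backup is a common turn or straight flight in~\cite{squires}, and a set of disjoint loiter circles in~\cite{schouwenaars,r3r}. The roundabout policy of~\cite{pallottino} starts from disjoint reserved disks. These methods need the chosen backup to exist initially, and safety does not by itself guarantee arrival; a deadlock among obstacles is reported in~\cite{r3r}. The centralised planner of~\cite{feurgard} transfers constant-speed aircraft between formations in free space, without a guarantee of finding a transfer. The largest safe set is the complement of the inevitable collision states~\cite{fraichard}. Hamilton--Jacobi methods~\cite{mitchell} compute its finite-horizon approximations in low dimensions, but do not say which horizon is long enough.

This leaves a basic question behind~\cite{source} unanswered: from which initial states is collision-free circumnavigation possible at all? To the best of our knowledge, neither an exact condition nor a sufficient horizon is known for a general number of turn-limited agents. We provide both, for cooperating agents with symmetric turn-rate limits in the obstacle-free plane. The main contributions are as follows:
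\begin{enumerate}
\item \textit{A finite horizon certifies permanent safety:} A group that can keep clearance $D$ for an explicit time $T^\star=O(n^3\eps^{-5})$ can park on separated circles with clearance $(1-\eps)D$ (Theorem~\ref{thm:park}). The initial state is otherwise arbitrary, and the given motion may saturate every input at all times.
\item \textit{Exact solvability condition:} Circumnavigation in a given feasible formation is possible if and only if collisions can be avoided forever with a positive margin (Theorem~\ref{thm:main}). This follows from a controllability theorem for arbitrary pairs of states (Theorem~\ref{thm:transfer}).
\item \textit{Limited target information:} For each prescribed margin, one distributed protocol solves the problem using the angular measurements of~\cite{source} and a single leader (Theorem~\ref{thm:dist}). It needs memory, a common clock, exact measurements and a connected long-range sensing graph.
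\item \textit{Complexity:} Distinguishing solvable states from states that are unsolvable by a fixed gap is NP-complete when the speeds, the turn-rate limits and their inverses are polynomially bounded (Theorem~\ref{thm:np}).
\end{enumerate}
These results describe what is achievable. The constants are large, and the constructions are not meant to replace a simple feedback law such as that of~\cite{source} where it applies.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:model} formulates the problem. Section~\ref{sec:park} proves the finite-horizon theorem, and Section~\ref{sec:solve} derives the solvability condition. Sections~\ref{sec:dist} and~\ref{sec:np} treat limited information and complexity, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
\textit{Notations:} The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\dist$ is the distance to a set. The coordinates of $Q\in\mathbb R^2$ are $Q_x,Q_y$. We write $\nvec\theta:=[\cos\theta\ \ \sin\theta]^\top$ and $\mathbf e:=\nvec{\pi/2}$.

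\textit{Complexity:} A promise problem consists of disjoint sets of yes-instances and no-instances. It is in NP if a polynomial-time verifier accepts some polynomial-length certificate for every yes-instance, and none for any no-instance. It is NP-complete if, in addition, 3-SAT reduces to it in polynomial time~\cite{garey}. We take each clause to have three distinct literals.

\section{System model and problem formulation}
\label{sec:model}
We use the model of~\cite{source}, add turn-rate limits, and require every pair of agents to stay separated.

\subsection{Agent model}
The target is at the origin and is not an obstacle. Agent $k\in\mathcal V=\{1,\dots,n\}$, $n\geq2$, is a disk of radius $R_s>0$ with centre $P_k$, heading $\gamma_k$ and constant speed $v_k$. It obeys
\begin{equation}\label{eq:model}
\dot P_k=v_k\nvec{\gamma_k},\qquad \dot\gamma_k=u_k,\qquad |u_k|\leq\bar u_k,
\end{equation}
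where $u_k$ is measurable and $\bar u_k>0$. We fix constants such that
\begin{equation}\label{eq:bounds}
0<\vl\leq v_k\leq\bar v,\qquad v_k/\bar u_k\leq R_0\qquad(k\in\mathcal V).
\end{equation}
The \emph{pose} of agent $k$ is $(P_k,\gamma_k)$. A \emph{state} $X$ lists all poses, and a \emph{motion} is a solution of eqn.~\eqref{eq:model}. Let $r_{ij}:=\|P_i-P_j\|$.

The model has two symmetries. The mirror image of an admissible path is admissible. Also, let $X^-$ denote $X$ with all headings reversed. A motion from $X$ to $Y$, traversed backwards, is a motion from $Y^-$ to $X^-$.

\subsection{Sensing model}
\label{subsec:sensing}
This model is used only in Section~\ref{sec:dist}. Agent $i$ identifies each agent $j$ with $r_{ij}\leq\rho$. It measures the angle $\alpha_{ij}$ subtended by $j$, the relative heading $\gamma_j-\gamma_i$, and the bearing of $j$ relative to $\gamma_i$. Since $r_{ij}=R_s/\sin(\alpha_{ij}/2)$, these three angles give the pose of $j$ in the body frame of $i$. Leaders also know the target position in their own frames, and followers do not.

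\subsection{Clearance and desired formation}
The \emph{clearance} of a motion on a time interval is the infimum of $r_{ij}(t)$ over that interval and over all $i\neq j$. Let $\cl_T(X)$ be the largest clearance on $[0,T]$ of a motion from $X$, and let $\cl_\infty(X)$ be the largest on $[0,\infty)$. The headings are uniformly Lipschitz, so both maxima exist by the Arzel\`a--Ascoli theorem. Thus $\cl_\infty(X)>2R_s$ means that collisions can be avoided forever with a positive margin.

A formation is specified by an angular rate $\bar\omega>0$ and phases $\theta_k$. With $R_k:=v_k/\bar\omega$, let $\bar X$ be the state
\begin{equation}\label{eq:formation}
P_k=R_k\nvec{\theta_k},\qquad\gamma_k=\theta_k+\pi/2.
\end{equation}
Under $u_k\equiv\bar\omega$, it rotates rigidly about the target. Let $\bar r_{ij}$ be its inter-agent distances and $\bar r:=\min_{i\neq j}\bar r_{ij}$.

\begin{assumption}[Feasible formation]\label{ass:form}
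$\bar r>2R_s$, and $\bar\omega\leq\bar u_k$ for every $k$.
\end{assumption}

\begin{problem}[Collision-free circumnavigation]\label{prob}
Find the states $X$ from which some motion satisfies:
\begin{enumerate}
\item[(P1)] $\|P_k(t)\|\to R_k$, $u_k(t)\to\bar\omega$ and $r_{ij}(t)\to\bar r_{ij}$ for all $k$ and all $i\neq j$;
\item[(P2)] $r_{ij}(t)>2R_s$ for all $i\neq j$ and all $t\geq0$.
\end{enumerate}
\end{problem}
We call such a motion a \emph{solution} from $X$.

\section{Parking a collision-free group}
\label{sec:park}
We start from an arbitrary safe motion and remove the agents from it one at a time. We proceed in four steps. We show how a free agent travels among parked ones, and then how an agent can leave a group that lies on one side of it. We next find an agent and a time for which the group does lie on one side, and finally combine these steps.

Fix $D>0$ and $\eps\in(0,1)$, and define
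\begin{equation}\label{eq:const}
\begin{gathered}
A:=D+2R_0,\qquad L:=\frac{16A}{\sqrt\eps},\qquad\sigma:=\frac{\eps D}{20L},\\
G:=\frac L\sigma,\qquad\tau:=\frac{64n^2G\bar v}{(\sigma\vl)^2},\qquad d^\star:=\frac{\sigma\vl\tau}{4}.
\end{gathered}
\end{equation}
The horizon is
\begin{equation}\label{eq:horizon}
T^\star=T^\star(D,\eps):=n\tau=2^{25}10^3\,\frac{n^3}{\eps^5}\,\frac{A^4\bar v}{D^3\vl^2}.
\end{equation}
We use the following consequences without further comment:
\[
L\geq16A,\qquad\sigma L\leq A/20,\qquad\sigma\leq1/320,\qquad G\geq320L.
\]

\subsection{Turn centre}
As in~\cite{sepulchre,source}, we attach a turn centre to each agent, here for the common radius $R_0$:
\begin{equation}\label{eq:centre}
\begin{aligned}
c_k&:=P_k+R_0\nvec{\gamma_k+\pi/2},\\
\dot c_k&=(v_k-R_0u_k)\nvec{\gamma_k}.
\end{aligned}
\end{equation}
Under the admissible input $u_k=v_k/R_0$, the centre is fixed, and we say that the agent is \emph{parked} at $c_k$. Under $u_k=0$, the centre moves along the heading. Hence the centre can follow any polygonal path, if the agent flies an extra length of at most $2\pi R_0\leq\pi A$ before each edge to align its heading. This is the reserved-disk idea of~\cite{pallottino}. Two agents whose centres are at least $A$ apart are themselves at least $D$ apart.

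\begin{lemma}[Transport]\label{lem:transport}
Let $\mathcal O$ be a finite set of points that are pairwise at least $30A$ apart, and let $p,q$ be at least $30A$ from $\mathcal O$. An agent with centre $c=p$ can move its centre to $q$ while keeping $\dist(c,\mathcal O)\geq A$. Until arrival, after a flight of length $s$,
\begin{equation}\label{eq:transport}
\|c-q\|\leq\|p-q\|+3A-s/2.
\end{equation}
In particular, the flight has length at most $2\|p-q\|+6A$.
\end{lemma}
\begin{proof}
Choose coordinates with $p=(0,0)$ and $q=(h,0)$, $h\geq0$. Centre an open axis-parallel square of side $2A$ at each point of $\mathcal O$. Let $c$ follow the segment $pq$, going around each square that it meets along the nearer part of the boundary. Then $c$ enters no square, and $|c_y|\leq A$.

A detour adds four edges and at most $2A$ of polygonal length. It therefore costs at most $2A+4\pi A<15A$ of flight. The squares met have centres within $A$ of the first axis, so their abscissae differ by more than $29A$ from one another, from $0$ and from $h$. When $c_x=\xi$, at most $\xi/(28A)$ detours have therefore begun, and $s\leq4A+2\xi$. Together with $\|c-q\|\leq h-\xi+A$, this gives eqn.~\eqref{eq:transport}.
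\end{proof}

\subsection{Folding a trajectory}
An agent in a tight group cannot simply turn away, since its neighbours rely on its planned path, and its input may already be saturated. It can, however, mirror the parts of its path that lead back into the group. This needs no extra turn rate and does not decrease the distance to any point on the group's side, as in the Erd\H os--Nagy flips of a polygon~\cite{nagy}. A small tilt then ensures that the agent departs even if its path was straight.

\begin{lemma}[Folding]\label{lem:fold}
Let $P(s)$, $s\in[0,L]$, be an admissible path of agent $i$, parametrised by arc length, with $P(0)=0$ and heading $\gamma(0)=0$. There is an admissible path $\tilde P$ from the same pose such that $\tilde P_y(L)\geq7A$ and
\begin{equation}\label{eq:fold}
\|\tilde P(s)-Q\|\geq(1-\eps/4)\|P(s)-Q\|-2\eta
\end{equation}
for all $s\in[0,L]$, all $\eta\geq0$ and all $Q$ with $Q_y\leq\eta$.
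\end{lemma}
\begin{proof}
Let $\beta:=\arcsin(\sqrt\eps/2)$, so that $\beta\leq\pi/6$ and $\cos\beta\geq1-\eps/4$. Define
\begin{gather*}
a(s):=\arccos(\cos\gamma(s)),\qquad b(s):=\min\{s/R_0,\beta\},\\
\tilde\gamma:=\min\{\max\{a,b\},\pi-b\},\qquad
\tilde P(s):=\int_0^s\nvec{\tilde\gamma}.
\end{gather*}
Both $a$ and $b$ are Lipschitz with constant $\bar u_i/v_i$, and hence so is $\tilde\gamma$. Since $\tilde\gamma(0)=0$, the path $\tilde P$ is admissible and has the required initial pose. Moreover, $\sin\tilde\gamma\geq\sin b$, which gives $\tilde P_y(L)\geq(L-\beta R_0)\sin\beta\geq7A$.

Suppose first that $Q_y\leq0$. The folded path $F(s):=\int_0^s\nvec a$ satisfies $F_x=P_x$ and $F_y=\int_0^s|\sin\gamma|\geq|P_y|$. Thus $z:=F(s)-Q$ satisfies
\[
z_y\geq|P_y(s)-Q_y|\geq0,\qquad\|z\|\geq\|P(s)-Q\|.
\]
Let $\Delta:=\tilde P(s)-F(s)$. Its integrand $\nvec{\tilde\gamma}-\nvec a$ vanishes where $b\leq a\leq\pi-b$. Where $a<b$, it equals
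\[
2\sin\frac{b-a}2\ \mathbf n\Big(\frac\pi2+\frac{a+b}2\Big),
\]
which makes an angle of at most $\beta$ with $\mathbf e$. The case $a>\pi-b$ is symmetric. Hence $\Delta$ lies in the convex cone of half-angle $\beta$ about $\mathbf e$. Since $z_y\geq0$, we get $\langle z,\Delta\rangle\geq-\|z\|\|\Delta\|\sin\beta$. Completing the square gives $\|z+\Delta\|\geq\|z\|\cos\beta$, which proves eqn.~\eqref{eq:fold} for $\eta=0$.

For $\eta>0$, apply this case to $Q-\eta\mathbf e$ and use the triangle inequality on both sides.
\end{proof}

\subsection{Refuge and exit time}
To use Lemma~\ref{lem:fold}, we need an agent whose neighbours stay almost on one side of its tangent line for a while. A supporting line of the whole group need not provide one, because the group may drift, split or expand. We use instead the fact that $n$ tracks sweep an area that grows only linearly in time. Some point at a distance of order $\sqrt{T^\star}$ is therefore never approached, and the group cannot close in on it at a fixed rate for a time of order $T^\star$.

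Fix a \emph{reference motion} $(P_k,\gamma_k)$ on $[0,T^\star]$, and let $\Sigma$ be the union of its tracks. For $m=1,\dots,n$, let $t_m:=(m-\frac12)\tau$.

\begin{lemma}[Refuge]\label{lem:refuge}
Let $\mathcal S\subseteq\mathcal V$ be nonempty, let $\mathcal O$ contain at most $n$ points, and let $m\in\{1,\dots,n\}$. There are a point $O$, an agent $i\in\mathcal S$ and a time $t_*$ with $|t_*-t_m|\leq\tau/4$ such that, with $d:=\|P_i(t_*)-O\|$:
\begin{enumerate}
\item[(a)] $\dist(O,\Sigma\cup\mathcal O)\geq G$ and $G\leq d\leq d^\star$;
\item[(b)] $\|P_j(t)-O\|\geq d-\sigma\vl|t-t_*|$ for all $j\in\mathcal S$ and $t\in[0,T^\star]$;
\item[(c)] $|\langle\nvec{\gamma_i(t_*)},O-P_i(t_*)\rangle|\leq\sigma d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut each track into at most $1+\bar vT^\star/(2G)$ arcs of length at most $2G$. The $G$-neighbourhood of such an arc lies in a disk of radius $2G$. Since $\bar vT^\star\geq64G$, the $G$-neighbourhood of $\Sigma\cup\mathcal O$ has area at most
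\[
\pi nG(5G+2\bar vT^\star)<4\pi nG\bar vT^\star=\pi(d^\star)^2.
\]
Fix $k\in\mathcal S$. Some point $O$ within $d^\star$ of $P_k(t_m)$ lies outside this neighbourhood.

In the manner of Ekeland's principle~\cite{ekeland}, let $(i,t_*)$ minimise
\[
f(j,t):=\|P_j(t)-O\|+\sigma\vl|t-t_m|
\]
over $\mathcal S\times[0,T^\star]$. The minimum is at most $f(k,t_m)\leq d^\star$. Hence $d\leq d^\star$ and $|t_*-t_m|\leq d^\star/(\sigma\vl)=\tau/4$, and (a) follows. The inequality $f(j,t)\geq f(i,t_*)$ and the triangle inequality give (b).

Finally, $t_*$ is interior to $[0,T^\star]$ and $d>0$, so $\|P_i(t)-O\|$ is differentiable at $t_*$. Part (b), applied on both sides of $t_*$, bounds the modulus of this derivative by $\sigma\vl\leq\sigma v_i$. This is (c).
\end{proof}

\subsection{Safety analysis}
The selected agent first folds its path and then flies to $O$. By Lemma~\ref{lem:refuge}(b), the rest of the group cannot catch it, even if the others are faster.

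\begin{lemma}[Extraction]\label{lem:extract}
In Lemma~\ref{lem:refuge}, let the reference motion have clearance at least $D$. Let the points of $\mathcal O$ be at least $G$ from one another and from $\Sigma$. Then agent $i$ can leave the reference motion at $t_*$ and be parked at $O$ from time $m\tau$ on. Throughout $[t_*,T^\star]$, it stays at least $(1-\eps)D$ from $P_j(t)$ for every $j\in\mathcal S\setminus\{i\}$, and its centre stays at least $A$ from $\mathcal O$.
\end{lemma}
\begin{proof}
Place the origin at $P_i(t_*)$ and the first axis along the heading of $i$. Orient the second axis so that $O_y\geq0$; by the mirror symmetry, Lemma~\ref{lem:fold} holds for either orientation. Write $O=d\,\mathbf o$. Lemma~\ref{lem:refuge}(c) gives $|\mathbf o_x|\leq\sigma$, and hence $\|\mathbf o-\mathbf e\|\leq2\sigma$. Let $s:=v_i(t-t_*)$ be the length flown since $t_*$. By Lemma~\ref{lem:refuge}(b),
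\begin{equation}\label{eq:outside}
\|P_j(t)-O\|\geq d-\sigma s\qquad(j\in\mathcal S).
\end{equation}

\emph{Departure.} For $s\in[0,L]$, agent $i$ follows the path $\tilde P$ that Lemma~\ref{lem:fold} constructs from its reference path. That path is available because $L/v_i\leq d^\star/\vl<\tau/4$. Let $Q=P_j(t)$ with $j\in\mathcal S\setminus\{i\}$. If $\|Q\|>2L$, then $\|\tilde P(s)-Q\|>L>D$. Otherwise, squaring $\|Q-O\|\geq d-\sigma L>0$ and using $d\geq L/\sigma$ gives
\[
\langle Q,\mathbf o\rangle\leq\sigma L+\frac{\|Q\|^2}{2d}\leq3\sigma L.
\]
Therefore $Q_y\leq3\sigma L+2\sigma\|Q\|\leq7\sigma L$, and eqn.~\eqref{eq:fold} yields
\[
\|\tilde P(s)-Q\|\geq(1-\eps/4)D-14\sigma L\geq(1-\eps)D.
\]
The centre of $i$ stays within $2L$ of $\Sigma$, so its distance from $\mathcal O$ is at least $G-2L\geq30A$.

The endpoint $E:=\tilde P(L)$ satisfies $\|E\|\leq L$ and $\langle E,\mathbf o\rangle\geq7A-2\sigma L$. Using $\sqrt{d^2+w}\leq d+w/(2d)$, we obtain
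\begin{equation}\label{eq:headstart}
\|E-O\|\leq d-\langle E,\mathbf o\rangle+\frac{L^2}{2d}\leq d-6A.
\end{equation}

\emph{Flight to the refuge.} Agent $i$ now moves its centre to $O$ by Lemma~\ref{lem:transport}, which keeps the centre at least $A$ from $\mathcal O$. The agent is always at distance $R_0\leq A/2$ from its centre. By eqns.~\eqref{eq:transport} and~\eqref{eq:headstart}, its distance from $O$ until arrival is at most
\[
d-6A+2R_0+3A-\frac{s-L}2\leq d-2A-\frac{s-L}2.
\]
The total length flown is at most $L+2d\leq3d^\star$. This takes less than $\tau/4$, so the agent arrives before $m\tau\leq T^\star$. Comparing the last bound with eqn.~\eqref{eq:outside}, its distance from $P_j(t)$ during the flight is at least
\[
2A-\sigma L+(\tfrac12-\sigma)(s-L)\geq D.
\]
Once parked at $O$, the agent is at least $G-R_0>D$ from $\Sigma$, and its centre is at least $G$ from $\mathcal O$.
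\end{proof}

We can now state the result on which the rest of the paper depends.

\begin{thm}[Parking]\label{thm:park}
Let $D>0$ and $\eps\in(0,1)$, and let $X$ be any state with $\cl_{T^\star}(X)\geq D$. There is a motion from $X$, with clearance at least $(1-\eps)D$ on $[0,\infty)$, in which all agents are parked from time $T^\star$ on at centres pairwise at least $G$ apart. In particular,
\begin{equation}\label{eq:finite}
\cl_{T^\star}(X)\geq D\ \Longrightarrow\ \cl_\infty(X)\geq(1-\eps)D.
\end{equation}
The same holds, with the same constants, for any subgroup of the agents considered on its own.
\end{thm}
\begin{proof}
Take a reference motion with clearance at least $D$, and start with $\mathcal S=\mathcal V$ and $\mathcal O=\emptyset$. For $m=1,\dots,n$, apply Lemmas~\ref{lem:refuge} and~\ref{lem:extract}, remove the selected agent from $\mathcal S$, and add its refuge to $\mathcal O$. Lemma~\ref{lem:refuge}(a) preserves the hypothesis on $\mathcal O$. Each agent follows the reference motion until its exit time, and is parked before the next one exits.

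Consider a pair $i,j$ in which $i$ exits first. Until then, their distance is at least $D$. Between the two exits, it is at least $(1-\eps)D$ by Lemma~\ref{lem:extract} for $i$. After $j$ exits, $i$ is parked at a point of $\mathcal O$, so Lemma~\ref{lem:extract} for $j$ keeps their distance at least $D$. The centres do not move after $T^\star$. For a subgroup, the area bound of Lemma~\ref{lem:refuge} still holds and the induction ends earlier.
\end{proof}

Applying eqn.~\eqref{eq:finite} with $D=\lim_{T\to\infty}\cl_T(X)$, when this limit is positive, shows that $\cl_T(X)$ decreases to $\cl_\infty(X)$.

\begin{remark}[Loiter circles as a backup]
Disjoint loiter circles are used in~\cite{schouwenaars,r3r} as a sufficient condition for permanent safety. By Theorem~\ref{thm:park}, they are also almost necessary in free space. A joint plan of length $T^\star$ that must end on such circles exists, with clearance $(1-\eps)D$, from every state in which any strategy maintains clearance $D$.
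\end{remark}

\section{Solvability of circumnavigation}
\label{sec:solve}
By the time-reversal symmetry, a procedure that takes a tight group apart also assembles one. Let $\mathcal C_T(X,Y)$ be the supremum of the clearances of motions that go from $X$ to $Y$ in time exactly $T$, and zero if there is no such motion.

\begin{thm}[Transfer between arbitrary states]\label{thm:transfer}
If $\cl_{T^\star}(X)\geq D$ and $\cl_{T^\star}(Y^-)\geq D$, then, for every sufficiently large $T$, some motion goes from $X$ to $Y$ in time $T$ with clearance at least $(1-\eps)D$. Consequently, for all states $X$ and $Y$,
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\mathcal C_T(X,Y)=\min\{\cl_\infty(X),\,\cl_\infty(Y^-)\}.
\end{equation}
\end{thm}
\begin{proof}
Theorem~\ref{thm:park} takes $X$ to a parked state with centres $p_k$, and takes $Y^-$ to a parked state $Z$. Reversing the second motion leads from $Z^-$ to $Y$. The centres $q_k$ of $Z^-$ are within $2R_0$ of those of $Z$, so they are pairwise at least $G-4R_0\geq30A$ apart. It remains to reach $Z^-$ at a prescribed large time.

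Choose $n$ intermediate points that are at least $30A$ from one another and from all $p_k$ and $q_k$. By Lemma~\ref{lem:transport}, move the centres one at a time to these points, and then one at a time to the points $q_k$. The clearance stays at least $D$.

Each agent is now parked on a circle that contains its pose in $Z^-$. From that pose, it can fly complete anticlockwise circles with radii in $[R_0,2R_0]$. These return it to the same pose after any prescribed total length of at least $2\pi R_0$, and keep it within $3R_0$ of $q_k$. Hence all agents can safely take their poses in $Z^-$ simultaneously, at any sufficiently large time. This proves the first claim.

For eqn.~\eqref{eq:limit}, note that $\mathcal C_T(X,Y)\leq\min\{\cl_T(X),\cl_T(Y^-)\}$, which decreases to the right-hand side. If that side is positive, take it as $D$ in the first claim and let $\eps\to0$.
\end{proof}

A rotating formation is safe in both directions of time. This gives the answer to Problem~\ref{prob}.

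\begin{thm}[Exact solvability]\label{thm:main}
Under Assumption~\ref{ass:form}, the following are equivalent for every state $X$:
\begin{enumerate}
\item[(a)] Problem~\ref{prob} has a solution from $X$;
\item[(b)] $\cl_\infty(X)>2R_s$;
\item[(c)] $\cl_{T^\star(D,\eps)}(X)\geq D$ for some $D$ and $\eps\in(0,1)$ with $(1-\eps)D>2R_s$;
\item[(d)] some motion from $X$ satisfies (P2), reaches $\bar X$ in finite time, and has $u_k\equiv\bar\omega$ afterwards.
\end{enumerate}
When they hold, the supremum of the clearances of solutions from $X$ is $\min\{\cl_\infty(X),\bar r\}$.
\end{thm}
\begin{proof}
Along a solution, $\min_{i\neq j}r_{ij}(t)$ is continuous, exceeds $2R_s$, and tends to $\bar r>2R_s$. Its infimum therefore exceeds $2R_s$ and is at most $\min\{\cl_\infty(X),\bar r\}$. Thus (a) implies (b). Statement (b) implies (c) with $D=\cl_\infty(X)$ and small $\eps$, and (c) implies (b) by eqn.~\eqref{eq:finite}.

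Assume (b), and put $D:=\min\{\cl_\infty(X),\bar r\}>2R_s$. The inputs $u_k\equiv-\bar\omega$ rotate $\bar X^-$ rigidly, so $\cl_\infty(\bar X^-)=\bar r$. For every $\eps$, Theorem~\ref{thm:transfer} gives a motion from $X$ to $\bar X$ with clearance at least $(1-\eps)D$. Continue it with $u_k\equiv\bar\omega$. For small $\eps$, this proves (d), and letting $\eps\to0$ proves the last claim. Finally, (d) implies (a).
\end{proof}

The solvable set is thus the same for every feasible formation and every target location. It contains, for example, every state from which the common turn or the straight flight of~\cite{squires} is safe with a margin.

\begin{remark}[The margin excludes a null set]\label{rem:null}
A state that admits (P2) only without a margin has $\cl_\infty(X)=2R_s$. Such states form a set of measure zero. Indeed, $\cl_T$ is continuous for finite $T$, because the same inputs applied from a nearby state move each path by a small rigid motion. Hence $\cl_\infty$ is measurable. Let $\lambda X$ denote $X$ with all positions multiplied by $\lambda>1$. The paths $\lambda P_k(t/\lambda)$ are admissible whenever the $P_k(t)$ are, so $\cl_\infty(\lambda X)\geq\lambda\cl_\infty(X)$. The level set $\{\cl_\infty=2R_s\}$ therefore meets each ray at most once, and the claim follows by Fubini's theorem. So, for almost every state, (P1) and (P2) can be met together whenever (P2) can be met alone.
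\end{remark}

\section{Extension to limited target information}
\label{sec:dist}
So far, the motion has been planned with full knowledge of the state. Parking does not involve the target, and it takes a bounded time. It can therefore be planned from measurements within a bounded range. Once parked, the agents can pass information through their movements, a device known from distributed computing~\cite{dieudonne}.

\begin{assumption}[Information]\label{ass:info}
There is at least one leader. Each agent knows its label, the parameters of all agents and the desired formation. The agents share a clock, have unrestricted memory and computation, and take the measurements of Section~\ref{subsec:sensing} exactly. The graph $\mathcal G_0$ that joins $i$ and $j$ when $r_{ij}(0)\leq\rho/2$ is connected.
\end{assumption}

No common coordinate frame or communication channel is assumed, and no condition is placed on the sensing graph after $t=0$.

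\begin{thm}[Distributed protocol]\label{thm:dist}
Let Assumption~\ref{ass:form} hold, and choose $D\leq\bar r$ and $\eps\in(0,1)$ with $(1-\eps)D>2R_s$. Let $\rho\geq3nW$, where $W:=\bar vT^\star+G$. Under Assumption~\ref{ass:info}, one distributed protocol achieves Theorem~\ref{thm:main}(d), up to a rotation of $\bar X$ about the target, from every $X$ with $\cl_{T^\star}(X)\geq D$. Its clearance is at least $(1-\eps)D$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

Here $D$ can be arbitrarily close to $2R_s$, at the price of a larger sensing radius. The sets $\{\cl_{T^\star}\geq D\}$ obtained in this way exhaust the solvable set of Theorem~\ref{thm:main}.

\section{Complexity of the solvability condition}
\label{sec:np}
One may ask for an easily checked inequality that is equivalent to Theorem~\ref{thm:main}(b). Fix a rational $\delta\in(0,1/4]$. An instance of \textsc{Clearance} consists of an integer $M\geq n$ in unary, rational $v_k,\bar u_k\in[1/M,M]$, and a state $X$. The positions are rational and the headings are rational multiples of $\pi$. It is a yes-instance if $\cl_\infty(X)\geq1$, and a no-instance if $\cl_\infty(X)\leq1-\delta$.

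Take $2R_s=1-\delta$, $\bar\omega=1/(nM)$ and $\theta_k=2\pi k/n$. Then $R_k\geq n$ and $\bar r\geq2n\sin(\pi/n)\geq4$, so Assumption~\ref{ass:form} holds. By Theorem~\ref{thm:main}, Problem~\ref{prob} is solvable from every yes-instance and unsolvable from every no-instance.

\begin{thm}[Complexity]\label{thm:np}
The promise problem \textsc{Clearance} is NP-complete.
\end{thm}
\begin{proof}
See Appendix~\ref{app:np}.
\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, no condition computable in polynomial time describes the solvable set for all heterogeneous groups. On the other hand, solvability with a fixed gap always has a short certificate. This rests on the polynomial horizon in eqn.~\eqref{eq:horizon}, and contrasts with the PSPACE-hardness of coordinating many objects in a bounded workspace~\cite{hopcroft}.

\section{Conclusion}
\label{sec:conclusion}
In this paper, we characterised the states from which constant-speed disks with symmetric turn-rate limits can circumnavigate a target in the free plane without collisions. They are exactly the states from which collisions can be avoided with a positive margin. Folding trajectories takes any sufficiently long safe motion apart, with no extra turn rate and an arbitrarily small loss of clearance. This gives a horizon that is polynomial in the number of agents, the limiting clearance of transfers between arbitrary states, a distributed protocol under exact long-range sensing, and NP-completeness of a promise version of solvability.

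We do not know the optimal dependence of the horizon on $n$, or whether eqn.~\eqref{eq:finite} holds with no loss for some finite horizon. Noisy measurements, short sensing ranges and obstacles are further directions.

\appendices
\section{Proof of Theorem~\ref{thm:dist}}
\label{app:dist}
By integrating eqn.~\eqref{eq:model}, each agent knows its pose in the frame of its own initial pose. In that frame, it also knows the pose and the turn centre of every agent that it senses. The protocol has three stages.

\emph{Parking.} Call the components of the graph with edges $r_{ij}(0)\leq3W$ \emph{clusters}. A cluster has diameter less than $3nW\leq\rho$. Each member therefore senses the whole cluster at $t=0$ and can identify it. All members express its state in the frame of the member with the lowest label. They apply the same fixed rule to select a motion given by Theorem~\ref{thm:park}, whose hypothesis the cluster inherits from $X$.

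Each agent executes its part until $T^\star$. Agents in different clusters stay more than $3W-2\bar vT^\star\geq3G$ apart. Hence the clearance is at least $(1-\eps)D$, and all centres are pairwise at least $G$ apart at $T^\star$.

\emph{Signalling.} Divide time into slots of length $24A/\vl$. To send a real number $\xi$, an agent shifts its centre by $A(2+\tanh\xi)<3A$ along its initial heading in the first half of a slot, and shifts it back in the second half. Lemma~\ref{lem:transport} with $\mathcal O=\emptyset$ shows that this time suffices. An observer recovers $\xi$ from the length of the shift.

The centres stay at least $G-6A$ apart, so this stage is safe. Each agent also stays within $\bar vT^\star+4A\leq W$ of its initial position. Neighbours in $\mathcal G_0$ therefore stay within $\rho/2+2W\leq\rho$ of each other.

The \emph{record} of an agent lists the initial relative poses of its neighbours in $\mathcal G_0$ and, for a leader, the target position. In one round, each agent sends a table of fixed length with all the records it knows, flagging the missing entries. Since $\mathcal G_0$ is connected, all agents know all records after $n-1$ rounds. They then know $X$ and the target in the initial frame of agent~$1$. The protocol is deterministic, so they also know the current state in that frame.

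\emph{Assembly.} The current state is parked, so $\cl_\infty\geq D$ there. All agents place $\bar X$ about the target, using the axes of agent~$1$'s initial frame. They select the same motion to it from Theorem~\ref{thm:transfer}, execute their parts, and then apply $u_k\equiv\bar\omega$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:np}}
\label{app:np}
\emph{Membership.} Take $\vl=1/M$, $\bar v=M$ and $R_0=M^2$. Let $T:=\lceil T^\star(1-\delta/2,\delta/2)\rceil$ and $1/h:=\lceil16M^2T/\delta\rceil$. Both are polynomial in $M$. A certificate specifies $u_k=\pm\bar u_k$ for each agent and each step of length $h$ in $[0,T]$. The verifier computes the clearance of this motion to within $\delta/8$ by sampling its circular arcs, which takes polynomial time. It accepts if the computed value is at least $1-3\delta/8$.

For a yes-instance, take a motion with clearance at least $1$, and choose each sign so as to turn towards its heading. By induction over the steps, the heading error never exceeds $2\bar u_kh$. Each position error is then at most $2M^2hT\leq\delta/8$. The certificate has clearance at least $1-\delta/4$ and is accepted. Conversely, an accepted certificate has clearance at least $1-\delta/2$. Eqn.~\eqref{eq:finite} then gives $\cl_\infty(X)\geq(1-\delta/2)^2>1-\delta$.

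\emph{Construction for hardness.} Consider a 3-SAT formula with $N_1$ variables and $N_2$ clauses. Give the two literals of variable $a$ the \emph{levels} $30a\pm3$. Put
\[
B:=40N_1,\quad K:=20BN_2,\quad H:=10^5K^2,\quad\kappa:=10^{-3}.
\]
We use one unit-speed \emph{runner} for each variable and each clause. A runner has a width $b$, the turn-rate limit $5b/H^2$, and a set of integer \emph{gates} in $[-b,b]$:
\begin{itemize}
\item The runner of variable $a$ starts at $(-H,30a)$ with heading $0$. Its \emph{offset} is $y-30a$, its width is $3$, and its gates are $\pm3$, corresponding to its two literals.
\item The runner of clause $\mu$ starts at $(\xi_\mu,-H-\xi_\mu)$ with heading $\pi/2$, where $\xi_\mu:=10B\mu$. Its offset is $x-\xi_\mu$, its width is $B$, and its gates are the levels of its three literals.
\end{itemize}
At distance $H$ ahead of each runner, place a perpendicular fence. It has one further agent, called a \emph{post}, at each integer offset in $[-4b,4b]$ other than the gates. All posts have speed $H^{-2}$, heading $5\pi/4$ and turn-rate limit $1$. The number of agents, the parameters and their inverses are polynomially bounded.

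In any motion, the heading of a runner changes by at most $6K/H$ during $[0,H+K]$, and its offset is at most $5b(H+K)^2/(2H^2)\leq3b$ in modulus. Its forward progress falls short of $t$ by at most $36K^2/H<\kappa$. Its offset changes by at most $6K^2/H<\kappa$ during $[H,H+K]$. Each post moves less than $\kappa$ during $[0,H+K]$.

\emph{Clearance above $0.7$ implies satisfiability.} At time $H$, consider the integer nearest to a runner's offset. A post there would be within $1/2+2\kappa$ of the runner, so this integer is a gate. Both adjacent integers carry posts, so the offset is within $0.3+2\kappa$ of the gate. It stays within $0.3+3\kappa$ of the gate until $H+K$.

Declare false the literal whose gate each variable runner uses. Suppose that the runner of clause $\mu$ uses the gate of a false literal, of level $w$. At time $H+\xi_\mu+w\leq H+K$, this runner and the corresponding variable runner are both within $0.3+4\kappa$ of $(\xi_\mu+w,w)$. Their distance is less than $0.7$, a contradiction. Hence every clause has a true literal.

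\emph{Satisfiability implies clearance $1-\kappa$.} Assign each variable runner the gate of its false literal, and each clause runner the gate of a true literal. Two opposite arcs at rate $u$, each of duration $t_1=H/2-1$, restore the heading and shift the offset by $2(1-\cos ut_1)/u$. This exceeds $b$ at $u=5b/H^2$. By continuity and symmetry, each runner can line up with its gate by time $H-2$. It then flies straight, and the posts fly straight throughout.

The posts keep their mutual distances, which are at least $1$. Until $H+K$, each runner stays at least $1-\kappa$ from its own fence, and its lateral coordinate keeps it more than $1$ from all other fences. After $H+K$, each runner is more than $1$ ahead of all posts in its direction of flight, and recedes from them. Runners of the same kind stay at least $24$ apart laterally.

Finally, consider a variable runner and a clause runner, using levels $w$ and $w'$. Before time $H$, their abscissae differ by at least $10B$. Afterwards, the two coordinates of their relative position have a constant sum, of modulus at least $|w-w'|-2\kappa$. One literal is false and the other is true, so $|w-w'|\geq6$ and the distance exceeds $4$.

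Thus $\cl_\infty\geq1-\kappa$ if the formula is satisfiable, and $\cl_\infty\leq0.7$ otherwise. Dividing all positions and speeds by $1-\kappa$ gives a yes-instance in the first case. In the second, it gives a no-instance, since $0.7/(1-\kappa)<3/4\leq1-\delta$.\hfill$\square$

\end{document}
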